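# Minimax Limits of Log Probability Weighted Moment Estimation for Heavy Tails and Extreme Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** The log probability weighted moment estimators of Caeiro and Prata Gomes (2014) use the moments of orders 0 and 1 of the $k$ largest of $n$ observations. We determine how much can be gained from higher orders. Take i.i.d. samples from a Hall-type class with known exponent $\rho<0$, and let $n^{-2\rho/(1-2\rho)}\le k\le n$. Among arbitrary functions of the moments of orders $0,\dots,m$, the minimax absolute error for the extreme value index is of order $(nm^2/k)^{\rho}+n^{\rho/(1-2\rho)}$. The lower bound persists when the other $n-k$ observations are known individually, and an explicit linear combination of moments attains the rate. The same holds, with a logarithmic factor, for the logarithm of an extreme quantile. With no threshold at all, orders up to a multiple of $n^{1/(2-4\rho)}$ are thus necessary and sufficient for the optimal rate. We also find the exact minimax constant for a fixed set of orders, at intermediate levels where the bias dominates.

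## 1 Introduction

Let $X_1,\dots,X_n$ be independent positive random variables whose distribution function $F$ satisfies $1-F(x)\sim(x/C)^{-1/\gamma}$ as $x\to\infty$. The targets are the extreme value index (EVI) $\gamma>0$ and the quantile $q_p=F^{\leftarrow}(1-p)$, for small $p=p_n$. Put $Y_i=\ln X_{n-i+1:n}$. The log probability weighted moment (PWM) of order $r$ is $E[(\ln X)(1-F(X))^r]$. Its unbiased estimator, applied to the $k$ largest observations, is

$$\hat l_r=\frac1k\sum_{i=1}^k\frac{\binom{i-1}{r}}{\binom{k-1}{r}}\,Y_i,\qquad r=0,\dots,k-1.\tag{1.1}$$

The Pareto log PWM (PLPWM) estimators of Caeiro and Prata Gomes (2014) can be written as

$$\hat\gamma^{PLPWM}=2\hat l_0-4\hat l_1,\qquad \ln\hat Q^{PLPWM}(p)=\hat l_0+\hat\gamma^{PLPWM}\Big(\ln\frac{k}{np}-1\Big).\tag{1.2}$$

For intermediate $k$, under a second-order condition with rate function $A$ and index $\rho$, those authors obtain the asymptotic variance $4\gamma^2/(3k)$ and the bias $2A(n/k)/\{(1-\rho)(2-\rho)\}$. For $\rho<0$ this bias is smaller than that of the estimator of Hill (1975). We ask how far the improvement can be carried by using more of the moments (1.1), in any way whatever.

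Fix $a=-\rho>0$, $L>0$ and $0<\gamma_1<\gamma_2$. Let $\mathcal F$ be the class of all $F$ for which $Q(u)=\ln q_u$ is locally absolutely continuous on $(0,1)$ and

$$\alpha(u):=-uQ'(u)=\gamma+\eta(u),\qquad |\eta(u)|\le\frac{Lu^a}{1-u},\qquad \gamma\in[\gamma_1,\gamma_2].\tag{1.3}$$

For suitable constants it contains the Fréchet, Burr and heavy-tailed generalized Pareto models. The usual optimal level in such a class has order

$$k_0:=n^{2a/(1+2a)}.$$

Our main result, Theorem 3.3, shows that for $k_0\le k\le n$ the minimax absolute error over $\mathcal F$ of EVI-estimators based on $\hat l_0,\dots,\hat l_m$ has order

$$\Big(\frac{k}{nm^2}\Big)^{a}+n^{-a/(1+2a)}.\tag{1.4}$$

So moments up to order $m$ can do the work of lowering the level from $k$ to $k/m^2$, and no more. The theorem also covers sets of orders with gaps, under a bound on the largest order.

The second term in (1.4) is the classical rate for unrestricted estimators. See Hall and Welsh (1984), Drees (1998, 2001) and, for quantiles, Novak (2014). We know of no earlier bound that gives the first term. PWM tail estimators usually employ two or three moments (Caeiro and Gomes, 2011; Ferreira and de Haan, 2015). Alvarez *et al.* (2022) let the number of L-moments grow, but in parametric models. Our EVI-estimators are close to the kernel estimators of Csörgő *et al.* (1985), with a polynomial kernel of growing degree. For $k=n$ they are U-statistics, and in Remark 3.2 we compare them with those of Oorschot *et al.* (2023).

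Several ideas are borrowed. The link between Müntz's theorem and the identification of a law from expected order statistics is reviewed in Huang (1989). The endpoint scale $m^{-2}$ and the use of Blaschke products come from approximation theory (Newman, 1974; Borwein and Erdélyi, 1995). Lower bounds by duality and by pairs of priors follow Donoho and Liu (1991) and Lepski *et al.* (1999). The main new step is Lemma 3.3, which makes all the *sample* moments coincide under two different values of $\gamma$, although their number may grow as a power of $n$.

Section 2 defines the estimators. Section 3 gives their asymptotic behaviour, the matching lower bounds and a comparison with (1.2) at optimal levels. Section 4 treats an example.

## 2 Log Probability Weighted Moment Estimators of Higher Order

Let $\{0,1\}\subset\Lambda\subset\{0,\dots,k-1\}$ be the set of available orders. Both $k$ and $\Lambda$ may depend on $n$. Put $m=\max\Lambda$, $\mathcal P=\operatorname{span}\{u^r:r\in\Lambda\}$ and

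$$N=\prod_{r\in\Lambda,\ r\ge1}\Big(1+\frac1r\Big)^2,\qquad\text{so that}\qquad \ln N=\sum_{r\in\Lambda,\ r\ge1}\frac2r+O(1).\tag{2.1}$$

We have $4\le N\le|\Lambda|^2\le(m+1)^2$, and $N=(m+1)^2$ for consecutive orders. Norms and inner products are those of $L^2(0,1)$. The constants in $\lesssim$ and $\asymp$ do not depend on $n$, $k$, $\Lambda$, $p$ or $F\in\mathcal F$, and $n$ is taken large enough.

To a polynomial $g=\sum c_ru^r$ of degree less than $k$ we attach

$$g_i=\sum_r c_r\frac{\binom{i-1}{r}}{\binom{k-1}{r}},\qquad \hat l(g)=\sum_rc_r\hat l_r=\frac1k\sum_{i=1}^kg_iY_i.$$

The $g_i$ are its Bernstein coefficients:

$$g(u)=\sum_{i=1}^kg_i\binom{k-1}{i-1}u^{i-1}(1-u)^{k-i}.\tag{2.2}$$

The Mellin transform $\tilde g(s)=\int_0^1g(u)u^s\,du=\sum c_r/(s+r+1)$ maps $\mathcal P$ onto the real rational functions that vanish at infinity and whose only poles are simple ones at points $-r-1$, $r\in\Lambda$. Plancherel's formula reads

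$$\int_0^1g(u)^2u^{2x+1}du=\frac1{2\pi}\int_{\mathbb R}|\tilde g(x+iy)|^2dy,\qquad x>-1.\tag{2.3}$$

Fix $\nu>1+2a$ and define $K,J\in\mathcal P$ by

$$\tilde K(s)=\frac{2B(s)}{(s+1)(s+2)},\qquad \tilde J(s)=\frac{B(s)}{s+1},\qquad B(s)=\prod_{r\in\Lambda,\ r\ge2}\frac{1-s/(r+\nu)}{1+s/(r+1)}.$$

With $G=(uK)'\in\mathcal P$, the estimators are

$$\hat\gamma^\Lambda=\hat l(G),\qquad \ln\hat Q^\Lambda(p)=\hat l(J)+\hat\gamma^\Lambda\Big(\ln\frac k{np}+\tilde J'(0)\Big).\tag{2.4}$$

For $\Lambda=\{0,1\}$ they reduce to (1.2). For $\Lambda=\{0,1,2\}$ and $\nu=3$, for instance, $\hat\gamma^\Lambda=3.6\,\hat l_0-16.8\,\hat l_1+14.4\,\hat l_2$.

Since $K(1)=\lim_{s\to\infty}s\tilde K(s)=0$, we have $\tilde G(s)=-s\tilde K(s)$. Hence

$$\int G=0,\quad \int G\ln u=-1,\quad \int K=\int J=1,\quad \int J\ln u=\tilde J'(0)=-\ln N+O(1).\tag{2.5}$$

We shall use several times the elementary inequality

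$$\frac{|x_1\pm iy|}{|x_2+iy|}\le\frac{x_1}{x_2}\qquad(x_1\ge x_2>0).\tag{2.6}$$

The weights $G$ and $J$ are concentrated where $u$ is of order $1/N$.

**Lemma 2.1.** *For $g=G$ and $g=J$, we have $\int_0^1g(u)^2(1+Nu)^\nu du\lesssim N$.*

*Proof.* Let $-1/2\le x\le(\nu-1)/2$. Then $r+\nu-x\ge r+1+x>0$, so $|B(x+iy)|\le B(x)$ by (2.6). The logarithm of the $r$th factor of $B(x)$ is $-2x/r+O(r^{-2})$, and so $B(x)\lesssim N^{-x}$. Thus $|\tilde g(x+iy)|\lesssim N^{-x}/(1+|y|)$. At the two extreme values of $x$, (2.3) gives $\int g^2\lesssim N$ and $\int g^2u^\nu\lesssim N^{1-\nu}$. ∎

## 3 Asymptotic Results

### 3.1 Auxiliary Results

Throughout, $k\to\infty$ and $k\le n$. We do not require $k/n\to0$ unless this is stated.

Write $X_i=\exp Q(V_i)$, with $V=(V_1,\dots,V_n)$ i.i.d. uniform. Put $\tau=V_{k+1:n}$, with $\tau=1$ if $k=n$. The ratios $W_i=V_{i:n}/\tau$, $i\le k$, are the order statistics of $k$ uniform variables and are independent of $\tau$. We set $W_{k+1}=1$. Then $Y_i=Q(\tau W_i)$, and

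$$E\tau^a\lesssim(k/n)^a,\qquad E|\ln(n\tau/k)|\lesssim k^{-1/2}.$$

Integration of (1.3) gives

$$Q(u)=\ln C-\gamma\ln u-D(u),\qquad D(u)=\int_0^u\eta(v)\frac{dv}v,\qquad |D(u)|\lesssim u^a\ln\frac e{1-u}.\tag{3.1}$$

By (2.2) and the beta densities of the $W_i$,

$$E[\hat l(g)\mid\tau]=\int_0^1g(u)Q(\tau u)\,du.\tag{3.2}$$

Let $S(u)=\#\{i\le k:W_i\le u\}$. We use a deterministic and a random version of a polynomial $g$:

$$\bar g(u)=g_{\lceil ku\rceil},\qquad \hat g(u)=\frac{S(u)}{ku}\,g_{S(u)\vee1}.$$

For $g=u^r$ we have $ig_i/k=\binom i{r+1}/\binom k{r+1}$. By linearity, $E\hat g(u)=g(u)$ for every $g$. If $Q(\tau)$ is finite, summation by parts also gives

$$\hat l\big((ug)'\big)-g(1)Q(\tau)=\frac1k\sum_{i=1}^kig_i\{Q(\tau W_i)-Q(\tau W_{i+1})\}=\int_0^1\hat g(u)\,\alpha(\tau u)\,du.\tag{3.3}$$

**Lemma 3.1.** *Suppose that $m^2=O(k^\theta)$ for some $\theta<1$. For every $\epsilon>0$, with $g$ ranging over the nonzero polynomials of degree at most $m$,*

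$$\sup_g\frac{\max_i|g_i|}{\|g\|}=O(m\sqrt{\ln k}),\qquad \sup_g\frac{\|\bar g-g\|}{\|g\|}=O(mk^{\epsilon-1/2}),\qquad \sup_g\frac{\|\hat g-g\|}{\|g\|}=O_p(mk^{\epsilon-1/2}).$$

*Proof.* Put $d_i=g_{i+1}-g_i$ and $i^*=\min(i,k-i)$, for $1\le i<k$. The quadratic form $\sum i(k-i)d_i^2$ belongs to the symmetric operator

$$(g_i)\mapsto\big((i-1)(k-i+1)d_{i-1}-i(k-i)d_i\big),$$

which is the difference operator of the discrete Chebyshev polynomials. It maps $i^j$ to $j(j+1)i^j$ plus terms of lower degree. Its eigenvalues on polynomials of degree at most $m$ are therefore at most $m(m+1)$. Since $i^*\le2i(k-i)/k$,

$$\sum_ii^*d_i^2\le4m^2\|\bar g\|^2.\tag{3.4}$$

By the Cauchy–Schwarz inequality,

$$\max_i|g_i|\le\|\bar g\|+\sum_i|d_i|\lesssim m\sqrt{\ln k}\,\|\bar g\|.\tag{3.5}$$

For $w\in[0,1]^{k-1}$ define

$$g^w(u)=g_1+\sum_id_i1\{u\ge w_i\},\qquad M=1\vee\max_i\frac{|kw_i-i|}{\sqrt{i^*}}.$$

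The choice $w_i=i/k$ gives $\bar g$ almost everywhere. Let $I_i$ be the interval between $w_i$ and $i/k$. Its length is at most $M\sqrt{i^*}/k$.

If $I_i$ meets $I_j$, then $|i^*-j^*|\le|i-j|\le M(\sqrt{i^*}+\sqrt{j^*})$. Hence $|\sqrt{i^*}-\sqrt{j^*}|\le M$ and $|i-j|\le3M^2\sqrt{i^*}$. A point of $I_i$ thus lies in at most $7M^2\sqrt{i^*}$ of the intervals. As $|g^w-\bar g|\le\sum|d_i|1_{I_i}$, the Cauchy–Schwarz inequality and (3.4) give

$$\|g^w-\bar g\|^2\le\frac{7M^3}k\sum_ii^*d_i^2\le\frac{28M^3m^2}{k}\|\bar g\|^2.\tag{3.6}$$

We apply this to two random vectors $w$. In both cases $w_i$ has a beta law with $E|kw_i-i|^q=O((i^*)^{q/2})$ for every fixed $q$. Consequently $EM^q=O(k)$, and $EM^3=O(k^{2\epsilon})$.

First let $w$ be an ordered uniform sample of size $k-1$. Then $Eg^w=g$ by (2.2), and Jensen's inequality yields $\|g-\bar g\|=O(mk^{\epsilon-1/2})\|\bar g\|$. Taking $\epsilon$ small shows that $\|\bar g\|\sim\|g\|$ uniformly. With (3.5), this proves the first two claims.

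Next let $w_i=W_{i+1}$. Then $\hat g(u)=g^w(u)S(u)/(ku)$, so

$$\|\hat g-g^w\|\le\max_i|g_i|\cdot\|S(u)/(ku)-1\|.$$

We have $P(W_1>k^{-2})\to1$ and $E\int_{k^{-2}}^1\{S(u)/(ku)-1\}^2du\le2k^{-1}\ln k$. The last norm is therefore $O_p(\sqrt{k^{-1}\ln k})$. Together with (3.6), in which $M$ does not depend on $g$, this proves the third claim. ∎

The next lemma shows that no element of $\mathcal P$ can concentrate much closer to $0$ than $1/N$.

**Lemma 3.2.**

*(a) For $g\in\mathcal P$ and $0<x\le1$, we have $\int_0^xg^2\lesssim\sqrt{Nx}\,\|g\|^2$.*

*(b) There is a bounded function $h$ on $(0,\infty)$, zero on $(1,\infty)$ and orthogonal to $\mathcal P$, such that $\|h\|^2\lesssim1/N$ and $|h(u)-1|\lesssim(Nu)^a$ for all $u>0$.*

*Proof.* (a) The function $\Theta(s)=\prod_{r\in\Lambda}(s-r)/(s+r+1)$ has modulus one on $\Re s=-1/2$. The ratio $\tilde g/\Theta$ vanishes at infinity and has at most simple poles, all in $\Lambda$. Hence $\tilde g(s)=\Theta(s)\tilde f(-1-s)$ for some $f\in\mathcal P$, and $\|f\|=\|g\|$ by (2.3). On $\Re s=-3/4$, (2.6) gives

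$$|\Theta(s)|\le\prod_{r\in\Lambda}\frac{r+3/4}{r+1/4}\lesssim N^{1/4}.$$

By (2.3) again, $\int g^2u^{-1/2}\lesssim\sqrt N\int f^2u^{1/2}\le\sqrt N\|g\|^2$. This implies (a).

(b) Fix an integer $j\ge a+1$ and put

$$\Phi(z)=\frac{\prod_{r=0}^{j-1}\{1-z/(r+1)\}}{(1+z/j)^{j+1}}\prod_{r\in\Lambda,\ r\ge j}\frac{1-z/(r+1)}{1+z/r}.$$

The rational function $\Phi(z)/z$ vanishes at infinity and has residue 1 at $0$. Its other poles are real and at most $-j$. By partial fractions,

$$\Phi(z)/z=\int_0^1h(u)u^{z-1}du\qquad(\Re z>0),$$

where $h-1$ is a finite combination of functions $u^r(\ln u)^i$ with $r\ge j$. Since $\Phi(r+1)=0$ for $r\in\Lambda$, the function $h$ is orthogonal to $\mathcal P$.

For $-a\le x\le1/2$ and $r\ge j$ we have $r+1-x\ge r+x\ge1$. As in Lemma 2.1, it follows that $|\Phi(x+iy)|\lesssim N^{-x}/(1+|y|)$. Plancherel's formula on $\Re z=1/2$ gives $\|h\|^2\lesssim1/N$. Moving the Mellin inversion integral to $\Re z=-a$ gives

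$$|h(u)-1|=\Big|\frac1{2\pi i}\int_{\Re z=-a}\Phi(z)u^{-z}\frac{dz}z\Big|\lesssim(Nu)^a,\qquad 0<u\le1.$$

For $u>1$ we set $h=0$, and the bound is trivial. ∎

### 3.2 Risk and Limiting Distribution of the Estimators

The estimators (2.4) behave as if they were computed at the level $k_*:=k/N$.

**Theorem 3.1.** *Suppose that $m^2=O(k^\theta)$ for some $\theta<1$, and put $e_n=k_*^{-1/2}+(k_*/n)^a$. Uniformly over $F\in\mathcal F$ and $0<p\le k_*/n$,*

$$E|\hat\gamma^\Lambda-\gamma|\lesssim e_n,\qquad E\Big|\ln\frac{\hat Q^\Lambda(p)}{q_p}-(\hat\gamma^\Lambda-\gamma)\ln\frac{k_*}{np}\Big|\lesssim e_n.$$

*Proof.* Let $g$ be $G$ or $J$. By (3.1), Lemma 2.1 and $\nu>1+2a$,

$$\int_0^1|g(u)D(\tau u)|\,du\lesssim\tau^a\sqrt N\left(\int_0^1\frac{u^{2a}\ln^2\{e/(1-u)\}}{(1+Nu)^\nu}\,du\right)^{1/2}\lesssim(\tau/N)^a.\tag{3.7}$$

To bound the variance, regard the $W_i$ as the ordered values of $1/(1+e^{Z_j})$, with $Z_1,\dots,Z_k$ i.i.d. logistic. Given $\tau$, the statistic $\hat l(g)$ is a Lipschitz function of $(Z_j)$. Up to a permutation, its partial derivatives are $k^{-1}g_i(1-W_i)\alpha(\tau W_i)$, and $(1-W_i)|\eta(\tau W_i)|\le LW_i^a$.

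Products of logistic laws satisfy the Poincaré inequality $\operatorname{Var}f\lesssim E|\nabla f|^2$, with a constant free of the dimension (Bobkov and Houdré, 1997). By Lemmas 3.1 and 2.1,

$$\operatorname{Var}(\hat l(g)\mid\tau)\lesssim\|\bar g\|^2/k\lesssim1/k_*.\tag{3.8}$$

From (2.5), (3.1) and (3.2),

$$E[\hat l(G)\mid\tau]=\gamma-\int G(u)D(\tau u)\,du,$$

$$E[\hat l(J)\mid\tau]=\ln C-\gamma\ln\tau-\gamma\tilde J'(0)-\int J(u)D(\tau u)\,du.$$

The first claim follows. The expression inside the absolute value in the second claim equals

$$\hat l(J)-E[\hat l(J)\mid\tau]-\int J(u)D(\tau u)\,du-\gamma\ln\frac{n\tau}k+D(p)+(\hat\gamma^\Lambda-\gamma)\{\ln N+\tilde J'(0)\}.$$

By (3.7), (3.8), (2.5) and $p\le k_*/n\le1/4$, its mean absolute value is $\lesssim e_n$. ∎

**Theorem 3.2.** *Let $F\in\mathcal F$ satisfy $\eta(u)\sim\gamma\beta u^a$ as $u\to0$, with $\beta\ne0$, and put $A(t)=\gamma\beta t^\rho$. Let $\Lambda=\{0,\dots,m\}$, where $m\to\infty$ and $m^2=O(k^\theta)$ for some $\theta<1$. Then*

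$$\hat\gamma^\Lambda=\gamma+\frac{\gamma}{\sqrt{2\nu+3}}\,\frac{Z_n}{\sqrt{k_*}}+\frac{\Gamma(1-\rho)\Gamma(\nu+2)}{\Gamma(\nu+2+\rho)}\,A(n/k_*)(1+o_p(1)),\tag{3.9}$$

*where $Z_n$ converges in law to a standard normal variable.*

*Proof.* For fixed $s$ with $-1<\Re s<\nu+2$,

$$\tilde K(s)=\prod_{j=1}^{m+1}\frac j{j+s}\prod_{r=2}^m\frac{r+\nu-s}{r+\nu}\sim N^{-s}\,\frac{\Gamma(1+s)\Gamma(\nu+2)}{\Gamma(\nu+2-s)}.\tag{3.10}$$

On the line $s=-1/2+iy$, the last ratio has the same modulus as the Mellin transform of $(1-u)^{\nu+1}$. Also $|\tilde K(s)|\lesssim\sqrt N/(1+y^2)$ there. By (2.3) and dominated convergence, $\|K\|^2\sim N/(2\nu+3)$.

Apply (3.3) to the Pareto part of (3.1). This gives

$$\hat\gamma^\Lambda=\frac\gamma k\sum_{i=1}^kK_iE_i-\frac1k\sum_{i=1}^kG_iD(\tau W_i),$$

where the $E_i=i\ln(W_{i+1}/W_i)$ are i.i.d. standard exponential. The first term has mean $\gamma$ and variance $\gamma^2\|\bar K\|^2/k\sim\gamma^2/\{(2\nu+3)k_*\}$. It is asymptotically normal, because $\max K_i^2/\sum K_i^2\to0$ by Lemma 3.1.

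By the Poincaré inequality, the conditional variance of the second term is

$$\lesssim k^{-2}\sum_iG_i^2\,EW_i^{2a}\lesssim k^{-2}\sum_iG_i^2(i/k)^{2a}.$$

The indices $i\le kN^{-1/2}$ contribute $O(N^{1-a}/k)$. The other indices contribute $o(N/k)$, since $\|\bar G-G\|^2=o(N)$ and, by Lemma 2.1, $\int_{N^{-1/2}/2}^1G^2=o(N)$. The variance is thus $o(1/k_*)$.

The conditional mean of the second term is $-\int G(u)D(\tau u)\,du$. Replacing $D(v)$ by $\gamma\beta v^a/a$ changes it by $o((\tau/N)^a)$. Indeed, on $u\le N^{-1/2}$ the relative error tends to zero uniformly, while the range $u>N^{-1/2}$ contributes $o(N^{-2a-1})$ to the integral in brackets in (3.7). After the replacement the mean is $\gamma\beta\tau^a\tilde K(a)$. Now use (3.10) and the convergence in probability of $n\tau/k$ to 1. ∎

### 3.3 Minimax Bounds

Define

$$\mathcal R_n=\inf_T\sup_{F\in\mathcal F}E|T-\gamma|,\qquad \mathcal R_n(p)=\inf_T\sup_{F\in\mathcal F}E|T-\ln q_p|,$$

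where $T$ ranges over all measurable functions of

$$(\hat l_r)_{r\in\Lambda}\qquad\text{and}\qquad X_{1:n},\dots,X_{n-k:n}.\tag{3.11}$$

These functions include the Hill and PLPWM estimators at all levels from $k$ upwards, and any choice among those levels made from (3.11).

The function $h$ of Lemma 3.2 provides two models with different EVIs and equal population moments. That does not yet bound $\mathcal R_n$, because the fluctuations of many sample moments might distinguish the models. We therefore add a small random perturbation to each model, which hides the difference between the fluctuations.

**Lemma 3.3.** *Fix $\varepsilon>0$ and $\omega\in[1/2,1)$, and put $t=\omega k/n$. Let $h=h_n$ be square integrable, zero on $(1,\infty)$ and orthogonal to $\mathcal P$. Suppose that*

$$m^2+m^4\|h\|^2=O(k^\theta)\quad\text{for some }\theta<1.$$

*Then there are random step functions $\xi_+$ and $\xi_-$, each of them independent of $V$, with $|\xi_\pm(u)|\le\varepsilon\min\{1,(Nu)^a\}$ and the following property. With probability tending to one, $f=h+\xi_+-\xi_-$ vanishes on $(\tau/t,\infty)$, and*

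$$\int_0^1\hat g(u)f(\tau u/t)\,du=0\quad\text{for all }g\in\mathcal P,\qquad \int_0^\infty|\xi_+-\xi_-|\,\frac{du}u\le1.\tag{3.12}$$

*Proof.* Let $c\in(0,1)$ be a small constant, chosen below, and put $d=c/(m+1)^2$. Consider the cells

$$I_j=\big(c/N+(j-1)d,\ c/N+jd\big],\qquad j\ge1,$$

that lie in $(0,3]$. Each of $\xi_\pm$ will have the law of $\varepsilon c^a\sum_j\zeta_j1_{I_j}$, where the $\zeta_j$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. This gives the required bound on $|\xi_\pm|$.

Put $\lambda=\tau/t$. With probability tending to one, $1\le\lambda\le3$, and we work on this event. Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the span of the indicators of those cells $I_j/\lambda$ that lie in $(0,1]$. These cells have length at most $d$ and cover $(c/N,1-d)$.

A polynomial of degree at most $m$ satisfies $\|g\|_\infty\le(m+1)\|g\|$, by its Legendre expansion, and $\|g'\|\lesssim m^2\|g\|$ (Hille *et al.*, 1937). With Lemma 3.2(a), we obtain for $g\in\mathcal P$

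$$\|g-\Pi g\|^2\le\int_0^{c/N}g^2+d\|g\|_\infty^2+d^2\|g'\|^2\lesssim(\sqrt c+c+c^2)\|g\|^2.$$

Choose $c$ so that $\|g-\Pi g\|\le\|g\|/4$. By Lemma 3.1, $s_n:=\sup_{g\in\mathcal P\setminus\{0\}}\|\hat g-g\|/\|g\|$ tends to zero in probability. Hence, with probability tending to one,

$$\|\Pi\hat g\|\ge\|g\|/2\qquad\text{for all }g\in\mathcal P.$$

Since $\lambda\ge1$ and $h$ vanishes beyond 1, the dilation $h(\lambda\,\cdot)$ is still orthogonal to each $u^r$, $r\in\Lambda$. Therefore

$$|\langle\hat g,h(\lambda\,\cdot)\rangle|=|\langle\hat g-g,h(\lambda\,\cdot)\rangle|\le2s_n\|h\|\,\|\Pi\hat g\|.$$

So $\Pi\hat g\mapsto\langle\hat g,h(\lambda\,\cdot)\rangle$ is a well-defined linear functional of norm at most $2s_n\|h\|$ on a subspace of the range of $\Pi$. Its Riesz representative has the form $\chi(\lambda\,\cdot)$, where $\chi=\sum\chi_j1_{I_j}$ is supported in $(0,\lambda]$ and depends measurably on $V$. It satisfies

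$$\langle\hat g,(h-\chi)(\lambda\,\cdot)\rangle=0\quad(g\in\mathcal P),\qquad \frac d\lambda\sum_j\chi_j^2\le4s_n^2\|h\|^2.\tag{3.13}$$

On the exceptional events put $\chi=0$. By Lemma 3.1, with $2\epsilon<1-\theta$,

$$\sum_j\chi_j^2=O_p\big(m^4\|h\|^2k^{2\epsilon-1}\big)=o_p(1).$$

The square root of the density of $\zeta_j$ has a derivative with squared $L^2$ norm $\pi^2/4$. The squared Hellinger distance between the laws of $\zeta_j$ and $\zeta_j-x$ is therefore at most $\pi^2x^2/4$. Squared Hellinger distances are subadditive over products. Thus, given $V$, the total variation distance between the laws of $(\zeta_j)$ and $(\zeta_j-\chi_j/(\varepsilon c^a))$ tends to zero in probability.

Take a maximal coupling conditionally on $V$. It produces $\xi_-$ and $\xi_+$, each with the prescribed conditional law, such that $P(\xi_+=\xi_--\chi)\to1$. The prescribed law does not depend on $V$, so each of $\xi_\pm$ is independent of $V$.

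When the coupling succeeds, $f=h-\chi$. This function vanishes beyond $\lambda$, and (3.13) gives the first part of (3.12). For the second part,

$$\int|\chi|\,\frac{du}u\le\Big(d\sum_j\chi_j^2\Big)^{1/2}(N/c)^{1/2}\le\Big(\sum_j\chi_j^2\Big)^{1/2}=o_p(1).\qquad∎$$

**Theorem 3.3.** *Let $k_0\le k\le n$. Suppose that either*

*(i) $\Lambda=\{0,\dots,m\}$, with any $1\le m<k$, or*

*(ii) $m^4/N=O(k^\theta)$ for some $\theta<1$, which holds for instance if $m\le k^{1/5}$.*

*Put $\kappa=\max(k/N,k_0)$ and let $np=o(\kappa)$. Then*

$$\mathcal R_n\asymp\Big(\frac\kappa n\Big)^a,\qquad \mathcal R_n(p)\asymp\Big(\frac\kappa n\Big)^a\ln\frac\kappa{np}.$$

*Both rates are attained by the estimators (2.4) built from an initial segment of $\Lambda$. These use only the moments.*

*Proof.* We use twice the bound $k/k_0\le k^{1/(1+2a)}$, which follows from $k\le n$.

*Upper bounds.* Remove the largest elements of $\Lambda$ one by one, if necessary, until the product (2.1) is at most $\max(4,k/k_0)$. Each removal divides the product by at most $9/4$. Its final value $N'$ therefore satisfies $k/N'\asymp\kappa$.

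The largest remaining order $m'$ satisfies the hypothesis of Theorem 3.1. In case (i) this follows from $m'^2\le N'\le4k/k_0$, and in case (ii) from $m^2\le4m^4/N$. Since $\kappa\ge k_0$, we have $\kappa^{-1/2}\le(\kappa/n)^a$. Theorem 3.1 now gives both upper bounds.

For the lower bounds put $\gamma_0=(\gamma_1+\gamma_2)/2$. By passing to subsequences, we may treat the following two cases separately.

*Lower bounds when $\kappa=k/N$.* Take $h$ from Lemma 3.2(b). Then $m^2+m^4\|h\|^2\lesssim m^4/N$, and in case (i) this is $\lesssim N\le k/k_0$. So Lemma 3.3 applies, with $\varepsilon=1$ and $\omega=1/2$. Define two random models by

$$\alpha_\pm(v)=\gamma_0+\delta\,(\pm h+2\xi_\pm)(v/t),\qquad Q_\pm(u)=\int_u^1\alpha_\pm(v)\frac{dv}v,\tag{3.14}$$

where $\delta=c_1(t/N)^a$. Their EVIs are $\gamma_\pm=\gamma_0\pm\delta$, and $|\alpha_\pm(v)-\gamma_\pm|\lesssim c_1v^a$. For a small constant $c_1$, the functions $\alpha_\pm$ are positive and both models always belong to $\mathcal F$.

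Each $Q_\pm$ is independent of $V$. Given $Q_\pm$, the variables $\exp Q_\pm(V_i)$ are therefore an i.i.d. sample from the corresponding model.

We have $\alpha_+(v)-\alpha_-(v)=2\delta f(v/t)$. On the event of Lemma 3.3, $Q_+=Q_-$ on $[\tau,1]$, so the two samples have the same $n-k$ lowest observations. By (3.3) with $g=u^r$ and by (3.12), they also have the same $\hat l_r$ for every $r\in\Lambda$. Any estimator based on (3.11) thus takes equal values $T_+=T_-$ on this event. Hence

$$\sup_{F\in\mathcal F}E|T-\gamma|\ge\tfrac12E\big(|T_+-\gamma_+|+|T_--\gamma_-|\big)\ge(1-o(1))\,\delta,\tag{3.15}$$

where the $o(1)$ does not depend on $T$.

On the same event,

$$Q_+(p)-Q_-(p)=2\delta\int_{p/t}^\infty f(u)\frac{du}u=2\delta\Big\{\ln\frac t{Np}+O(1)\Big\}.\tag{3.16}$$

Here we used (3.12), the bound $|h-1|\lesssim(Nu)^a$ on $(p/t,1/N)$, and $\int_{1/N}^1|h|\,du/u\le\sqrt N\|h\|\lesssim1$. Since $t/N=\kappa/(2n)$, the argument of (3.15) also gives the bound for $\mathcal R_n(p)$.

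*Lower bounds when $\kappa=k_0$.* This is the classical two-point argument. Put $v_0=k_0/n$ and $\delta=c_1v_0^a=c_1k_0^{-1/2}$. Compare $\alpha=\gamma_0$ with $\alpha=\gamma_0+\delta1_{(0,v_0]}$, both with $Q(1)=0$. For small $c_1$ both models lie in $\mathcal F$.

The two laws of $\ln X$ agree below their common upper $v_0$-quantile. Above it the excesses are exponential, with means $\gamma_0$ and $\gamma_0+\delta$. The Kullback–Leibler divergence between the full samples is thus $\lesssim nv_0\delta^2=c_1^2$. For small $c_1$, Pinsker's inequality lets us couple the samples so that they coincide with probability at least $1/2$. The EVIs differ by $\delta$ and the values of $\ln q_p$ by $\delta\ln(v_0/p)$. The triangle inequality, as in (3.15), completes the proof. ∎

**Remark 3.1.** For consecutive orders and $k\ge k_0$, the optimal rate $n^{\rho/(1-2\rho)}$ is attainable if and only if $m\gtrsim\sqrt{k/k_0}$. For $k=n$ the condition is $m\gtrsim n^{1/(2-4\rho)}$. The log moments with weights $F^r(1-F)^s$, for nonnegative integers with $r+s\le m$, are linear combinations of those considered here. The same bound therefore applies to them.

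**Remark 3.2.** For $k=n$, the statistic $(r+1)\hat l_r$ is the average of $\min\ln X_i$ over all subsamples of size $r+1$. So $\hat\gamma^\Lambda$ is a U-statistic of degree $m+1$. The extreme U-statistics of Oorschot *et al.* (2023), which also cover $\gamma\le0$, have variance of order $b/n$ and bias of order $A(b)$ at degree $b$. These balance at $b\asymp n^{1/(1-2\rho)}$. For heavy tails, Theorem 3.3 shows that the square root of this degree is enough.

For a fixed set of orders the same construction gives the exact constant. Define

$$b_\Lambda=\min\Big\{\int_0^1|g(u)|u^a\,du:\ g\in\mathcal P,\ \int_0^1g=1\Big\}.$$

**Theorem 3.4.** *Let $\Lambda$ be fixed, and suppose that $k/n\to0$, $k/k_0\to\infty$ and $np=o(k)$. Then*

$$\mathcal R_n\sim Lb_\Lambda\Big(\frac kn\Big)^a,\qquad \mathcal R_n(p)\sim Lb_\Lambda\Big(\frac kn\Big)^a\ln\frac k{np}.$$

*Proof.* Let $g$ be a minimizer and let $T$ be the statistic (3.3), in which $Q(\tau)=Y_{k+1}$. Its conditional mean is $\gamma+\int g(u)\eta(\tau u)\,du$. The absolute conditional bias is at most $Lb_\Lambda\tau^a/(1-\tau)$, and $E[\tau^a/(1-\tau)]\sim(k/n)^a$. As in (3.8), the conditional standard deviation is $O(k^{-1/2})=o((k/n)^a)$. This proves the first upper bound.

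The estimator $Y_{k+1}+T\ln(k/(np))$ of $\ln q_p$ has error

$$(T-\gamma)\ln\frac k{np}-\gamma\ln\frac{n\tau}k-D(\tau)+D(p).$$

The last three terms have mean absolute value $O((k/n)^a)$, which proves the second upper bound.

Conversely, the functional $gu^a\mapsto\int g$ has norm $1/b_\Lambda$ on the subspace $u^a\mathcal P$ of $L^1(0,1)$. By the Hahn–Banach theorem there is a $\psi$ with $|\psi|\le1/b_\Lambda$ such that $h=1-\psi u^a$ is orthogonal to $\mathcal P$. Extend $h$ by zero. Since $b_\Lambda\le1$, we have $|h(u)-1|\le u^a/b_\Lambda$ for all $u>0$.

Apply Lemma 3.3 to this $h$, and use (3.14) with

$$\delta=\frac{Lt^a}{b_\Lambda^{-1}+2\varepsilon N^a}.$$

Then $|\alpha_\pm(v)-\gamma_\pm|\le Lv^a$. As $\delta\to0$ and $h$, $\xi_\pm$ are bounded, both models lie in $\mathcal F$ for large $n$. Relations (3.15) and (3.16) hold as before. Let $n\to\infty$, and then $\varepsilon\downarrow0$ and $\omega\uparrow1$. ∎

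### 3.4 Comparison at Optimal Levels

Suppose that two estimators have expansions of the form (3.9), with standard deviation constants $\sigma_1,\sigma_2$ and bias constants $b_1,b_2$. Caeiro and Prata Gomes (2014) compare them by the asymptotic root efficiency

$$AREFF_{1|2}=\big\{(\sigma_2/\sigma_1)^{2a}\,|b_2/b_1|\big\}^{1/(1+2a)}.$$

This is the ratio of the minimal asymptotic root mean squared errors, and values above 1 favour the first estimator. For $\hat\gamma^\Lambda$ with $k=n$, the minimization is over $m$.

**Corollary 3.1.** *Let $F$ be as in Theorem 3.2, with $-1<\rho<0$. Take $k=n$, $\Lambda=\{0,\dots,m\}$ and $\nu=3$. Then*

$$AREFF_{\Lambda|PLPWM}=\left(\frac{12^{a-1}\,\Gamma(5-a)}{\Gamma(3+a)}\right)^{1/(1+2a)}>1.$$

*Proof.* The optimal $k_*$ has order $k_0$. It is reached, up to a factor $1+o(1)$, with $m^2\asymp n^{1/(1+2a)}$, so Theorem 3.2 applies. The formula follows from

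$$\sigma_1^2=\frac{\gamma^2}9,\qquad b_1=\frac{24\,\Gamma(1+a)}{\Gamma(5-a)},\qquad \sigma_2^2=\frac{4\gamma^2}3,\qquad b_2=\frac2{(1+a)(2+a)}.$$

The logarithm of the expression in brackets vanishes at $a=0$ and at $a=1$. Its second derivative is $(\ln\Gamma)''(5-a)-(\ln\Gamma)''(3+a)$, which is negative on $(0,1)$ because $(\ln\Gamma)''$ is strictly decreasing. So the logarithm is positive on $(0,1)$. ∎

The gain is small, about $0.5\%$ at $\rho=-1/2$. Its interest is that, in this range, the threshold can be dropped without any loss of asymptotic efficiency.

## 4 A Worked Example

Take $\rho=-1$, the value for the Fréchet model, and use the whole sample, $k=n$. Theorem 3.3 gives the following rates. In the last three rows we assume $m\to\infty$ and $m\le n^{1/5}$. The third row uses Mertens' estimate for the sum of the reciprocals of the primes.

| Orders used, besides 0 and 1 | Order of $N$ | Order of $\mathcal R_n$ |
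|---|---|---|
| all integers up to $m$ | $m^2$ | $m^{-2}+n^{-1/3}$ |
| even integers up to $m$ | $m$ | $m^{-1}$ |
| primes up to $m$ | $(\ln m)^2$ | $(\ln m)^{-2}$ |
| squares up to $m$ | $1$ | $1$ |

The rate $n^{-1/3}$ is thus first reached with consecutive orders up to a multiple of $n^{1/6}$. In the last row no estimator is uniformly consistent, although the number of moments tends to infinity.

Now take $\Lambda=\{0,1\}$ and levels as in Theorem 3.4. A minimization over linear functions gives $b_\Lambda=v^2-1/2\approx0.316$, where $v\approx0.903$ solves $8v^3-6v^2=1$. The corresponding constant of the PLPWM estimator is $1/3$. At these levels, no use of its two moments and of the lower observations can reduce its asymptotic worst-case error by as much as $6\%$.

## 5 Conclusions

- Over the class (1.3), and for $k\ge k_0$, the log PWMs up to order $m$ reduce the worst-case error of the PLPWM estimators by a factor of order $m^{2\rho}$, until the unrestricted minimax rate is reached. No nonlinear use of these moments improves the rate.

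- The condition $k/n\to0$ is not needed. The order $m$ can replace the threshold as the tuning parameter.

- The lower bounds are minimax statements for i.i.d. data. They do not exclude cancellation of bias at a particular $F$. The data-driven choice of $m$, the exact constants as $m\to\infty$, and sets with gaps outside condition (ii) of Theorem 3.3 are not treated here.

## References

Alvarez, L.A.F., Chiann, C., Morettin, P.A.: Inference on model parameters with many L-moments. arXiv:2210.04146 (2022)

Bobkov, S.G., Houdré, C.: Isoperimetric constants for product probability measures. Ann. Probab. **25**, 184–205 (1997)

Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)

Caeiro, F., Gomes, M.I.: Semi-parametric tail inference through probability-weighted moments. J. Statist. Plann. Inference **141**, 937–950 (2011)

Caeiro, F., Prata Gomes, D.: A log probability weighted moment estimator of extreme quantiles. arXiv:1401.3383 (2014)

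Csörgő, S., Deheuvels, P., Mason, D.: Kernel estimates of the tail index of a distribution. Ann. Statist. **13**, 1050–1077 (1985)

Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, III. Ann. Statist. **19**, 668–701 (1991)

Drees, H.: Optimal rates of convergence for estimates of the extreme value index. Ann. Statist. **26**, 434–448 (1998)

Drees, H.: Minimax risk bounds in extreme value theory. Ann. Statist. **29**, 266–294 (2001)

Ferreira, A., de Haan, L.: On the block maxima method in extreme value theory: PWM estimators. Ann. Statist. **43**, 276–298 (2015)

Hall, P., Welsh, A.H.: Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. **12**, 1079–1084 (1984)

Hill, B.M.: A simple general approach to inference about the tail of a distribution. Ann. Statist. **3**, 1163–1174 (1975)

Hille, E., Szegő, G., Tamarkin, J.D.: On some generalizations of a theorem of A. Markoff. Duke Math. J. **3**, 729–739 (1937)

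Huang, J.S.: Moment problem of order statistics: a review. Int. Statist. Rev. **57**, 59–66 (1989)

Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields **113**, 221–253 (1999)

Newman, D.J.: A general Müntz–Jackson theorem. Amer. J. Math. **96**, 340–345 (1974)

Novak, S.Y.: Lower bounds to the accuracy of inference on heavy tails. Bernoulli **20**, 979–989 (2014)

Oorschot, J., Segers, J., Zhou, C.: Tail inference using extreme U-statistics. Electron. J. Stat. **17**, 1113–1159 (2023)
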